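# Compressive Estimation Nearly Matches Optimal Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear functionals of a signal can be estimated from random projections without reconstructing the signal. We ask how many measurements a given family of functionals requires. Our benchmark is an encoder that sees the entire signal and stores $b$ bits, from which every functional in the family can be recovered to a prescribed accuracy. We prove that $O(b\log^2 b)$ nonadaptive linear measurements and a linear estimator achieve three times that error. The bound holds for every family, does not depend on the dimension or the number of functionals, and assumes nothing about the signal beyond bounded energy. The factor $\log^2 b$ is optimal, even for adaptive measurements and nonlinear estimators. It follows that matched filters together with a Gaussian projection are nearly optimal for every family. The proof also gives the sharp form of the geometric lemma of Milman and Szarek, and shows that the form they conjectured is false.

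## 1 Introduction

The appeal of compressed sensing rests on a comparison. A transform coder examines a whole signal before deciding what to keep, while a compressive sensor fixes its measurements in advance. For reconstructing compressible signals, the sensor loses only logarithmic factors [1, 2].

Davenport, Wakin, and Baraniuk [3] showed that compressive measurements also support inference on signals that are not sparse. Given a finite set $S\subset\mathbb R^N$ and $M$ random measurements of $x$, their estimator returns all the values $\langle s,x\rangle$, $s\in S$, with error of order $\|s\|_2\|x\|_2\sqrt{\log(2|S|)/M}$. They suggested that little improvement should be expected. They also noted that a matrix designed for a known template loses nothing on that template.

This leaves open what is possible for a particular $S$. Cardinality is a poor guide, since many natural families are infinite or highly redundant. It also leaves open whether the comparison with coding survives once sparsity is dropped.

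We answer both questions. Suppose that $\|x\|_2\le1$ and that all the functionals are wanted to within $\epsilon$. Let $m(S,\epsilon)$ be the number of randomized nonadaptive linear measurements required. Let $b(S,\epsilon)$ be the number of bits required by an arbitrary encoder with full access to $x$. With $R=\max_{s\in S}\|s\|_2$ and $b=b(S,\epsilon)$, our main result is

$$m(S,3\epsilon)\le C\,b\,\ln^2\!\big(2+\min\{b,R/\epsilon\}\big). \tag{1}$$

A standard capacity argument gives the converse

$$b(S,4\epsilon)\le C\,m(S,\epsilon)\ln(2+R/\epsilon). \tag{2}$$

Neither logarithmic factor can be improved. The bound (1) is attained by adding a bank of matched filters to the estimator of [3].

Section 2 collects the tools we need. Section 3 proves the geometric theorem behind (1). Section 4 applies it to estimation and proves the lower bounds. Section 5 discusses earlier work, including the conjecture of Milman and Szarek [4, 5], and Section 6 closes with open questions.

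## 2 Metric Entropy and Gaussian Width

We write $|x|$ for the Euclidean norm, $B$ for its unit ball, and $g$ for a standard Gaussian vector. The orthogonal projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. The letters $C,c$ denote positive universal constants that may change from line to line.

For a compact set $T$, let

$$\|x\|_T=\max_{t\in T}|\langle t,x\rangle|,\qquad w(T)=\mathbb E\max_{t\in T}\langle t,g\rangle .$$

Let $H(T,\epsilon)$ be the natural logarithm of the least number of Euclidean balls of radius $\epsilon$ that cover $T$. Neither $w$ nor $H$ increases under a linear contraction. If $T$ is symmetric, then $\max_{t\in T}|t|\le\sqrt{\pi/2}\,w(T)$.

We use two deep results.

**Lemma 2.1 [Artstein–Milman–Szarek [5]]** *There are universal constants $\alpha,\beta\ge1$ with the following property. Let $T$ be compact, convex, and symmetric. If $B$ is a union of at most $e^b$ sets of $\|\cdot\|_T$-diameter at most $\epsilon$, then $H(T,\alpha\epsilon)\le\beta b$.*

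**Lemma 2.2 [Talagrand [6]]** *Every finite $A\subset\mathbb R^N$ has subsets $A_k$, $k\ge0$, with $|A_k|\le2^{2^k}$ and*
$$\max_{t\in A}\sum_{k\ge0}2^{k/2}\operatorname{dist}(t,A_k)\le Cw(A).$$

We also need two standard elementary facts. Here $\operatorname{Ent}$ denotes Shannon entropy in nats.

**Lemma 2.3** *If $Y$ is a discrete random vector, jointly distributed with $g$ in any way, then $\mathbb E\langle Y,g\rangle\le\sqrt{2\operatorname{Ent}(Y)\,\mathbb E|Y|^2}$.*

**Proof:** Let $\mu=\mathbb E[g\mid Y=y]$. By Jensen's inequality,
$$e^{|\mu|^2}\le\mathbb E[e^{\langle\mu,g\rangle}\mid Y=y]\le e^{|\mu|^2/2}/\Pr(Y=y).$$
Hence $\mathbb E|\mathbb E[g\mid Y]|^2\le2\operatorname{Ent}(Y)$. Now apply Cauchy–Schwarz. □

**Lemma 2.4** *Let $S$ be compact and $\rho>0$. There are $s_1,\dots,s_n\in S$, with $n\ge0$, such that every point of $S$ is within $\rho$ of their span, and each $s_i$ is at distance at least $\rho$ from the span of the others.*

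**Proof:** Over all tuples from $S$, maximize $\rho^{-n}$ times the volume of the parallelepiped they span. The empty tuple has value 1. Neither adding nor deleting a vector can increase the value, which gives the two claims. □

## 3 Reducing the Width by Projection

The error of a random projection is governed by $w$, while the cost of coding is governed by $H$. A set of small entropy can have large width. In this section we show that, for a polytope with few vertices, removing a small subspace leaves a gap of only one logarithm.

We study the point $t\in T$ that maximizes $\langle t,g\rangle-\lambda|t|^2/2$. Lemma 3.1 will show that the maximum falls slowly as $\lambda$ doubles. Lemma 3.2 will show that it must have fallen substantially by the time the maximizer is short.

### 3.1 Nearest Points

Let $T$ be compact, convex, and symmetric. Let $\varphi(x)$ be the point of $\lambda T$ nearest to $x$. The map $\varphi$ is odd and 1-Lipschitz, and it is the gradient of a convex function. Its Jacobian $\varphi'$ is therefore symmetric almost everywhere, with $0\preceq\varphi'\preceq I$. Gaussian integration by parts gives

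$$Q(\lambda T):=\mathbb E[\varphi(g)g^{\mathsf T}]=\mathbb E\varphi'(g)\succeq0 .$$

When this matrix is small, independent copies of $\varphi(g)$ vary in nearly orthogonal directions. Their sum is then hard to approximate by a small net, which is the idea of the next lemma.

**Lemma 3.1** *Suppose that $H(T,\epsilon)\le b$ and $Q(\lambda T)\preceq I/(32p)$, where $p$ is a positive integer. Then*
$$\mathbb E|\varphi(g)|^2\le 64\,b/p+20\,p\lambda^2\epsilon^2 .$$

**Proof:** Put $h=\mathbb E|\varphi(g)|^2$, and let $W$ be a Brownian motion in $\mathbb R^N$. Since $\varphi(W_1)$ has mean zero, the Clark–Ocone formula gives
$$\varphi(W_1)=\int_0^1Q_\tau\,dW_\tau,\qquad Q_\tau=\mathbb E[\varphi'(W_1)\mid W_\tau].$$
We have $0\preceq Q_\tau\preceq I$, and hence
$$\mathbb EQ_\tau^2\preceq\mathbb EQ_\tau\preceq\frac{I}{32p},\qquad h=\int_0^1\mathbb E\operatorname{tr}Q_\tau^2\,d\tau. \tag{3}$$

Take $p$ independent copies $W^1,\dots,W^p$, and set $U=\sum_i\varphi(W_1^i)$. Then $U\in p\lambda T$ and $\mathbb E|U|^2=ph$. Moreover, $U=\int_0^1G_\tau\,d\mathbf W_\tau$, where $G_\tau=[Q^1_\tau\ \cdots\ Q^p_\tau]$ and $\mathbf W$ stacks the $W^i$.

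The diagonal blocks of $G_\tau^{\mathsf T}G_\tau$ are at most $I$. Thus $G_\tau^{\mathsf T}G_\tau\preceq I+O_\tau$, where $O_\tau$ consists of the off-diagonal blocks $Q^i_\tau Q^j_\tau$. For $\mu>2$ we have $\mu\le2(\mu-1)^2$. By Weyl's monotonicity theorem, the eigenvalues of $G_\tau^{\mathsf T}G_\tau$ that exceed 2 therefore sum to at most $2\operatorname{tr}O_\tau^2$. Independence and (3) give
$$2\,\mathbb E\operatorname{tr}O_\tau^2\le2p^2\operatorname{tr}\big[(\mathbb EQ_\tau^2)^2\big]\le\frac p{16}\,\mathbb E\operatorname{tr}Q_\tau^2 .$$

Let $\Pi_\tau$ be the spectral projection of $G_\tau G_\tau^{\mathsf T}$ onto the eigenvalues at most 2. Write $U=U'+U''$ with $U'=\int_0^1\Pi_\tau G_\tau\,d\mathbf W_\tau$. The quadratic variation of $\langle\theta,U'\rangle$ is at most $2|\theta|^2$. Together with the Itô isometry, this yields
$$\mathbb Ee^{\langle\theta,U'\rangle}\le e^{|\theta|^2}\ \text{ for all }\theta,\qquad\mathbb E|U''|^2\le ph/16. \tag{4}$$

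Put $d=p\lambda\epsilon$. The set $p\lambda T$ has a $d$-net of at most $e^b$ points. Let $Y$ be the net point nearest to $U$. For each fixed net point $y$, taking $\theta=y/4$ in (4) shows that $\exp\big(\tfrac14(\langle y,U'\rangle-|y|^2/4)\big)$ has mean at most 1. Summing over the net and using Jensen's inequality,
$$\mathbb E\big[\langle Y,U'\rangle-|Y|^2/4\big]\le4b .$$
On the other hand,
$$|Y|^2=\langle Y,U'\rangle+\langle Y,U''\rangle+\langle Y,Y-U\rangle\le\langle Y,U'\rangle+\tfrac12|Y|^2+|U''|^2+d^2 .$$
It follows that $\mathbb E|Y|^2\le16b+ph/4+4d^2$. Finally,
$$ph\le2\,\mathbb E|Y|^2+2d^2\le32b+ph/2+10d^2,$$
which rearranges to the claim. □

### 3.2 Short Vectors

The next proof uses Maurey's empirical method [7] at each level of a chaining decomposition. The use of that method in this circle of questions goes back to [4].

**Lemma 3.2** *Let $A$ be finite and symmetric, and let $T=\operatorname{conv}A$. Suppose that $b\ge1$, $\ln|A|\le b$, and $H(T,\epsilon)\le b$. Let $J$ be an integer with $1\le J\le7b$ and $\max_{t\in T}|t|^2\le2^J\epsilon^2$. If $t^*=t^*(g)\in T$ satisfies $\mathbb E|t^*|^2\le100\epsilon^2$, then*
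$$\mathbb E\langle t^*,g\rangle\le\tfrac12w(T)+CJ\epsilon\sqrt b .$$

**Proof:** Write $w=w(T)$. We may assume $w\ge\epsilon\sqrt b$, since the left side is at most $w$.

*Chaining.* Choose $k_1$ with $2b\le2^{k_1}<4b$, and let $k_0=\max\{0,k_1-J\}$. In Lemma 2.2 we may take $A_{k_1}=A$. For $t\in A$, let $\pi_k(t)$ be a nearest point of $A_k$. Define the *links*
$$a_{k_0}(t)=\pi_{k_0}(t),\qquad a_k(t)=\pi_k(t)-\pi_{k-1}(t)\quad(k_0<k\le k_1).$$
They sum to $t$ and lie in $2T$. There are at most $J+1$ levels, and at most $2^{2^{k+1}}$ possible links at level $k$.

We have $2^{k_0/2}|a_{k_0}(t)|\le2w$. If $k_0=0$, this follows from the bound on the radius of $T$ by its width. Otherwise the left side is at most $2^{k_1/2}\epsilon\le2\epsilon\sqrt b$. Lemma 2.2 now gives a universal $C_0$ such that
$$\sum_k2^{k/2}|a_k(t)|\le C_0w\quad\text{for all }t\in A .$$

Express $t^*$ as a convex combination of $A$. Let $p_{k,a}$ be the total weight of the points whose level-$k$ link is $a$. Then
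$$t^*=\sum_{k,a}p_{k,a}\,a,\qquad\sum_ap_{k,a}=1,\qquad\sum_{k,a}p_{k,a}2^{k/2}|a|\le C_0w. \tag{5}$$

*Sampling.* Set $\theta=24^2C_0b/w$ and $n_{k,a}=1+\theta2^{-k/2}|a|$. Given $g$, let the $Z_{k,a}$ be independent Poisson variables with means $n_{k,a}p_{k,a}$. Define
$$U=\sum_{k,a}\frac{Z_{k,a}}{n_{k,a}}\,a .$$
Then $\mathbb E[U\mid g]=t^*$. By (5), the conditional variance $\sum p_{k,a}|a|^2/n_{k,a}$ is at most $C_0w/\theta$. Hence
$$(\mathbb E|U|^2)^{1/2}\le10\epsilon+\frac w{24\sqrt b}. \tag{6}$$

The array $Z$ can be encoded by listing the sampled links with repetition. A prefix code needs at most $4\cdot2^k$ bits for each level-$k$ link, plus one final bit. Using (5) again,
$$\operatorname{Ent}(Z)\le1+4\,\mathbb E\sum_{k,a}2^kn_{k,a}p_{k,a}\le1+4(8b+\theta C_0w)\le Cb. \tag{7}$$

*Rounding.* Let $\sigma$ be the least positive integer with $\sigma\ge2\sum Z_{k,a}/n_{k,a}$, so that $U\in\sigma T$. The sum $\sum Z_{k,a}/n_{k,a}$ has conditional mean and variance at most $J+1$. Therefore $(\mathbb E\sigma^2)^{1/2}\le9J$. Comparison with the geometric law $2^{-i}$ gives $\operatorname{Ent}(\sigma)\le\mathbb E\sigma\le63b$.

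Fix an $\epsilon$-net of $T$ with at most $e^b$ points. Let $Y$ be $\sigma$ times the net point nearest to $U/\sigma$. Then
$$\operatorname{Ent}(Y)\le64b,\qquad(\mathbb E|U-Y|^2)^{1/2}\le9J\epsilon ,$$
and $U-Y$ is a function of $Z$. Apply Lemma 2.3 to $Y$ and to $U-Y$, using (6) and (7):
$$\mathbb E\langle t^*,g\rangle=\mathbb E\langle U,g\rangle\le12\sqrt b\Big(10\epsilon+\frac w{24\sqrt b}+9J\epsilon\Big)+CJ\epsilon\sqrt b .$$
This is the required bound. □

### 3.3 The Width Bound

Lemma 3.1 requires $Q(\lambda T)$ to be small. We arrange this at all scales at once by shrinking $T$ along directions chosen by a fixed point argument.

**Theorem 3.3** *Let $A\subset RB$ be finite and symmetric, and let $T=\operatorname{conv}A$. Suppose that $b\ge1$, $\ln|A|\le b$, and $H(T,\epsilon)\le b$. Put $L=\ln(2+\min\{b,R/\epsilon\})$. Then there is a subspace $V$ with*
$$\dim V\le CbL^2,\qquad w(P_V^\perp T)\le C\epsilon\sqrt b\,L .$$

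**Proof:** *Step 1: Reducing the radius.* Apply Lemma 2.4 to $T$ with $\rho=8\epsilon\sqrt b$. Suppose it returns at least $n=\lceil b\rceil$ vectors. The symmetric convex hull of the first $n$ has $n$-dimensional volume at least $(2\rho)^n/n!$. It is covered by at most $e^b$ balls of radius $\epsilon$, so
$$(2\rho/n)^n\le e^b\big(\epsilon\sqrt{2\pi e/n}\big)^n .$$
Since $b\le n\le2b$, this forces $\rho<8\epsilon\sqrt b$, a contradiction.

The lemma therefore returns at most $b$ vectors. We project out their span and work in its orthogonal complement. Thus we may assume $R\le8\epsilon\sqrt b$. Let $J$ be the least positive integer with $2^J\ge(R/\epsilon)^2$. Then $J\le7b$ and $J\le CL$.

*Step 2: Choosing a contraction.* Let $\lambda_j=2^{-j}\sqrt b/\epsilon$ for $0\le j\le J$. For a symmetric matrix $D$ with $0\preceq D\preceq I$, define
$$\Gamma(D)=32\sum_{j=0}^J2^jQ(\lambda_jDT)\succeq0 .$$
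Nearest points depend continuously on the convex set and are bounded by $|g|$. Hence $\Gamma$ is continuous. By Brouwer's theorem, some $D$ satisfies $D=(I-\Gamma(D))_+$, where $(\cdot)_+$ denotes the positive part.

Suppose that $\Gamma(D)$ had a unit eigenvector $v$ with eigenvalue at least 1. Then $Dv=0$, so $DT$ is orthogonal to $v$. This gives $v^{\mathsf T}Q(\lambda_jDT)=0$ for every $j$, a contradiction. Consequently
$$I-D=\Gamma(D)\preceq I. \tag{8}$$

Write $T'=DT$ and $w=w(T')$. Since $\operatorname{tr}Q(\lambda T')\le\lambda w$, we have
$$\operatorname{tr}(I-D)\le32(J+1)\frac{\sqrt b}\epsilon\,w. \tag{9}$$

*Step 3: Bounding $w$.* Let
$$F(\lambda)=\mathbb E\max_{t\in T'}\Big(\langle t,g\rangle-\frac\lambda2|t|^2\Big).$$
Denote the maximizer at $\lambda_j$ by $t_j$. Then $\lambda_jt_j$ is the point of $\lambda_jT'$ nearest to $g$. By (8), Lemma 3.1 applies with $p=2^j$. It gives $\lambda_j^2\,\mathbb E|t_j|^2\le84b\,2^{-j}$, that is,
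$$\lambda_j\,\mathbb E|t_j|^2\le84\,\epsilon\sqrt b. \tag{10}$$

Using $t_j$ as a candidate at $\lambda_{j-1}=2\lambda_j$, we obtain
$$F(\lambda_{j-1})\ge F(\lambda_j)-42\epsilon\sqrt b .$$
Also $F(\lambda_J)\ge w-\lambda_JR^2/2\ge w-\epsilon\sqrt b/2$. Therefore
$$\mathbb E\langle t_0,g\rangle\ge F(\lambda_0)\ge w-43J\epsilon\sqrt b .$$
By (10), $\mathbb E|t_0|^2\le84\epsilon^2$. Lemma 3.2, applied to $DA$, bounds the left side by $w/2+CJ\epsilon\sqrt b$. Hence $w\le CJ\epsilon\sqrt b$.

*Step 4: Passing to a projection.* Let $V$ be spanned by the eigenvectors of $D$ with eigenvalue below $1/2$. By (9),
$$\dim V\le2\operatorname{tr}(I-D)\le CbJ^2 .$$
We can write $P_V^\perp=ED$ with $\|E\|\le2$, so $w(P_V^\perp T)\le2w$. Adding the subspace from Step 1 completes the proof. □

## 4 Compressed Estimation

Throughout this section, $S\subset\mathbb R^N$ is a nonempty compact set and $R=\max_{s\in S}|s|$.

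### 4.1 The Traditional Encoder

A *$b$-bit summary of accuracy $\epsilon$* assigns one of $2^b$ labels to each $x\in B$. The label must determine numbers $q_s$ with $|q_s-\langle s,x\rangle|\le\epsilon$ for all $s\in S$. The encoder and decoder are otherwise unrestricted. We let $b(S,\epsilon)$ be the least positive integer for which such a summary exists.

A short summary forces $S$ to lie near a polytope with few vertices. The argument is a variant of the separation method of [8].

**Lemma 4.1** *Let $b=b(S,\epsilon)$. There is a finite symmetric set $A\subset S\cup(-S)\cup\{0\}$ such that $T=\operatorname{conv}A$ satisfies*
$$\ln|A|\le2b,\qquad S\subset T+2\epsilon B,\qquad H(T,2\alpha\epsilon)\le\beta b .$$

**Proof:** Fix $\eta>0$. Having chosen $s_1,\dots,s_{j-1}$, consider the pairs $(s,x)\in S\times B$ with
$$\langle s,x\rangle\ge\max_{i<j}|\langle s_i,x\rangle|+2\epsilon+\eta,$$
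where an empty maximum is zero. Stop if there are none. Otherwise let $(s_j,x_j)$ maximize $\langle s,x\rangle$ among them.

For $i<j$, the pair $(s_j,x_j)$ was eligible at step $i$. Hence
$$\langle s_i,x_i\rangle\ge\langle s_j,x_j\rangle>\langle s_i,x_j\rangle+2\epsilon .$$
Thus the $x_j$ have distinct labels, and at most $2^b$ pairs are chosen.

At termination, comparing support functions gives $S\subset\operatorname{conv}\{0,\pm s_i\}+(2\epsilon+\eta)B$. Letting $\eta\to0$ along a convergent subsequence of tuples proves the first two claims. Signals with the same label are within $2\epsilon$ in $\|\cdot\|_T$, so Lemma 2.1 gives the third. □

### 4.2 The Compressive Estimator

A *scheme* takes linear measurements of $x$, chosen at random, and applies an arbitrary measurable rule to produce $(q_s)_{s\in S}$. It has *accuracy $\epsilon$* if
$$\Pr\Big(\sup_{s\in S}|q_s-\langle s,x\rangle|\le\epsilon\Big)\ge\frac23\quad\text{for each }x\in B .$$
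Let $m(S,\epsilon)$ be the least positive number of nonadaptive measurements that suffices. Let $m_{\rm ad}(S,\epsilon)$ be the corresponding number when each measurement may depend on earlier outcomes.

We use a very restricted scheme. Fix a subspace $V$ and vectors $t_s$. Let $\Phi$ be an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Measure $P_Vx$ with $\dim V$ matched filters, measure $\Phi x$, and set
$$q_s=\langle s,P_Vx\rangle+\frac NM\langle\Phi t_s,\Phi x\rangle. \tag{11}$$
When $V=\{0\}$ and $t_s=s$, this is the estimator of [3]. Combinations of deterministic and Gaussian measurements, and their analysis by Gaussian width, go back to Mathé [9].

**Theorem 4.2** *Let $b=b(S,\epsilon)$ and $L=\ln(2+\min\{b,R/\epsilon\})$. There are a subspace $V$ with $\dim V\le CbL^2$ and vectors $t_s$ such that, for every $M\ge1$ and every $x\in\mathbb R^N$, the estimator (11) satisfies*
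$$\mathbb E\sup_{s\in S}|q_s-\langle s,x\rangle|\le\Big(2+CL\sqrt{b/M}\Big)\epsilon|x| .$$
*Moreover, it has accuracy $3\epsilon$ with $CbL^2$ measurements in total. In particular, (1) holds.*

**Proof:** Take $T$ from Lemma 4.1. Apply Theorem 3.3 with parameters $\max\{2,\beta\}b$ and $2\alpha\epsilon$. This gives $V$ of the stated dimension such that $T'=P_V^\perp T$ has width at most $C\epsilon\sqrt bL$.

For each $s$, choose $t_s\in T'$ with $|P_V^\perp s-t_s|\le2\epsilon$. By homogeneity we may assume $|x|=1$. Then
$$\sup_s|q_s-\langle s,x\rangle|\le2\epsilon+\|z\|_{T'},\qquad z=\frac NM\Phi^{\mathsf T}\Phi x-x. \tag{12}$$
The vector $\xi=\sqrt N\Phi x$ is standard Gaussian in $\mathbb R^M$ and independent of $\Phi(I-xx^{\mathsf T})$. Hence $z$ has the law of
$$\Big(\frac{|\xi|^2}M-1\Big)x+\frac{|\xi|}M(I-xx^{\mathsf T})g,$$
with $g$ independent of $\xi$. It follows that
$$\mathbb E\|z\|_{T'}\le\sqrt{\frac2M}\max_{t\in T'}|t|+\frac{w(T')}{\sqrt M}\le\frac{3w(T')}{\sqrt M}.$$
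This proves the first claim. For $M=\lceil CbL^2\rceil$ with $C$ large, the last quantity is at most $\epsilon/3$. Markov's inequality and (12) then give the second. □

The encoder is allowed to inspect $x$ before choosing what to record, yet the sensor keeps pace with it. The matched filters matter here. A single functional has a summary of about $\log(R/\epsilon)$ bits, whereas the unmodified estimator of [3] needs on the order of $(R/\epsilon)^2$ rows.

### 4.3 Comparison with Other Schemes

The converse uses the Gaussian channel argument familiar from sparse recovery [10, 11].

**Theorem 4.3** *Inequality (2) holds. In addition,*
$$b(S,4\epsilon)\le C\,m_{\rm ad}(S,\epsilon)\ln\big(N(2+R/\epsilon)\big).$$

**Proof:** Assume $R>0$. Let $u_1,\dots,u_P\in B$ be a maximal family with pairwise $\|\cdot\|_S$-distances greater than $4\epsilon$. Recording a nearest $u_i$ is a summary of accuracy $4\epsilon$, so it suffices to bound $\ln P$.

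Let $u$ be uniform on this family, and put $\eta=\min\{1/4,\epsilon/(2R)\}$. Run a scheme with $m$ measurements on $x=\frac34u+z$. Here $z$ is an independent centered Gaussian vector with $\mathbb E|z|^2\le\eta^2/16$.

With probability at least $\frac{15}{16}\cdot\frac23=\frac58$, we have $|z|\le\eta$ and the scheme succeeds. Its outputs are then within $3\epsilon/2$ of $\frac34\langle s,u\rangle$ for all $s$, which identifies $u$. Fano's inequality gives $\frac58\ln P\le\mathcal I+\ln2$. Here $\mathcal I$ is the mutual information between $u$ and the measurements, given the scheme's random seed.

For a nonadaptive scheme, give $z$ the covariance $(\eta^2/16)\,\mathbb Euu^{\mathsf T}$. The Gaussian maximum entropy bound yields $\mathcal I\le\frac m2\ln(1+9/\eta^2)$.

For an adaptive scheme, give $z$ the covariance $\eta^2I/(16N)$. By Gram–Schmidt, the successive measurement vectors may be taken orthonormal. Each outcome is then a signal of magnitude at most $3/4$ plus fresh noise. Hence $\mathcal I\le\frac m2\ln(1+9N/\eta^2)$. □

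A single functional shows that the logarithm in (2) is needed. When schemes are compared with one another, however, the dependence on $R$ disappears.

**Corollary 4.4** *If a nonadaptive scheme with $m$ measurements has accuracy $\epsilon$, then an estimator of the form (11) has accuracy $12\epsilon$ with $Cm\ln^3(2+m)$ measurements. If the given scheme is adaptive, then $Cm\ln^3(2+N)$ measurements suffice.*

**Proof:** We may assume $m\le N$. Apply Lemma 2.4 with $\rho=8\epsilon(m+1)$. We claim that it returns at most $m$ vectors.

Otherwise there are $s_i\in S$ and $f_i\in\mathbb R^N$, for $i\le m+1$, with $\langle s_i,f_j\rangle=\delta_{ij}$ and $|f_i|\le1/\rho$. Let $x=\sum\zeta_if_i$, where the $\zeta_i$ are independent centered Gaussians of variance $\rho^2/(16(m+1))$. Then $\mathbb E|x|^2\le1/16$, so the scheme succeeds with probability at least $5/8$.

Given the seed and the outcomes, $\zeta$ is Gaussian and retains its full variance in at least one direction. Some coordinate $\zeta_i=\langle s_i,x\rangle$ therefore has conditional standard deviation at least $\rho/(4(m+1))=2\epsilon$. The success probability is then below $1/2$, which proves the claim.

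Let $V_0$ be the span of the returned vectors, and measure $P_{V_0}x$ exactly. The set $S'=P_{V_0}^\perp S$ has radius at most $\rho$. Running the given scheme on $P_{V_0}^\perp x$ estimates its functionals. By Theorem 4.3, $b(S',4\epsilon)$ is at most $Cm\ln(2+m)$ in the nonadaptive case and $Cm\ln(2+N)$ in the adaptive case. Now apply Theorem 4.2 to $S'$. □

Thus, for each individual $S$, nonlinear decoding and specially designed random matrices save at most a polylogarithmic factor over (11). Some dependence on $N$ is unavoidable in the adaptive case. For the standard basis and small fixed $\epsilon$, adaptivity reduces the measurement count from order $\log N$ to order $\log\log N$ [10–12].

### 4.4 Necessity of the Logarithmic Factor

The example below is a weighted tree, and its summary follows an idea of Lifshits [13]. We embed many copies of the tree at random, so that no measurement strategy can exploit its structure. The second moment calculation is of the kind used to detect paths in trees [14].

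**Theorem 4.5** *For every $\kappa\ge1$ there are arbitrarily large $b$, with finite sets $S$ and accuracies $\epsilon$, such that*
$$b(S,\epsilon)\le b\qquad\text{and}\qquad m_{\rm ad}(S,\kappa\epsilon)\ge c\,\kappa^{-2}\,b\ln^2b .$$

**Proof:** Let $J\to\infty$, and set
$$n=2^{6J},\qquad\epsilon=2/\sqrt n,\qquad d_j=2^{J+j}\quad(1\le j\le J).$$
Note that $\ln n=o(d_1)$, $d_J=n^{1/3}$, and $\sum_{i\le j}d_i\le2d_j$.

Form $n^6$ rooted trees of depth $J$, in which each node at depth $j-1$ has $2^{d_j}$ children. Assign a vector $e_v$ to each nonroot node so that
$$\tfrac12\le|e_v|^2\le\tfrac32,\qquad|\langle e_v,e_{v'}\rangle|\le\frac1{4n}\quad(v\ne v'). \tag{13}$$
For each path $v_1,\dots,v_J$ from depth 1 to a leaf, let $S$ contain
$$s=\sum_{j=1}^Jd_j^{-1/2}e_{v_j}.$$

*The summary.* For $x\in B$, write $x_v=\langle x,e_v\rangle$. Call $x_v$ *large* if $|x_v|>n^{-1/2}$. By (13), any $2n$ of the $e_v$ have a Gram matrix of norm at most 2. So there are fewer than $2n$ large coefficients, and their squares sum to at most 2.

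Call a node at depth $j\ge1$ *heavy* if the squares of the large coefficients at or below it sum to more than $d_j/n$. The nonroot ancestors of a heavy node are heavy. The heavy nodes without heavy children have disjoint subtrees, so their values of $d_j$ sum to at most $2n$. Each can be named with $O(d_j)$ bits. Hence $O(n)$ bits identify all the heavy nodes.

There are at most $\sum_j2n/d_j\le4n/d_1$ heavy nodes. Another $O(n)$ bits therefore record their coefficients to within $n^{-1/2}$.

The decoder sums the weighted recorded coefficients along the requested path. Rounding errors and coefficients that are not large contribute at most $n^{-1/2}\sum_jd_j^{-1/2}=o(n^{-1/2})$. If the first nonheavy node on the path is at depth $j$, the omitted large coefficients contribute at most
$$\Big(\sum_{i\ge j}d_i^{-1}\Big)^{1/2}(d_j/n)^{1/2}\le\sqrt{2/n}.$$
Thus $b(S,\epsilon)\le Cn$.

*Reduction to detection.* Now let $N=n^3$, and draw the $e_v$ independently from $\mathcal N(0,I/N)$. There are $\exp(O(n^{1/3}))$ nodes, so (13) holds with probability $1-o(1)$. Put
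$$M=\big\lfloor nJ^2/(160\kappa)^2\big\rfloor .$$
For large $J$ we have $n\le M\le nJ^2$ and $\kappa\epsilon\le J/(80\sqrt M)$.

Let $z\sim\mathcal N(0,I/(4N))$, and choose a uniformly random path. Consider
$$\mathcal H_0:x=z,\qquad\mathcal H_1:x=u+z,\qquad u=\frac18\sum_j\sqrt{d_j/M}\,e_{v_j}.$$
Under (13) we have $|u|=o(1)$. The functional of the chosen path satisfies
$$\langle s,u\rangle\ge\frac J{16\sqrt M}-o(M^{-1/2}).$$
With probability $1-o(1)$, we also have $x\in B$ and $\|z\|_S=O(n^{-4/3})=o(M^{-1/2})$.

A scheme of accuracy $\kappa\epsilon$ would therefore decide correctly with probability $2/3-o(1)$ under each hypothesis, by thresholding $\max_sq_s$. We show that, for a suitable choice of the $e_v$, the total variation distance between the two laws of the outcomes is $o(1)$. This will hold uniformly over all adaptive schemes with $M$ measurements.

*A fixed matrix.* Let $\Phi$ have $M$ orthonormal rows, and scale the outcomes as $y=2\sqrt N\Phi x$. Under $\mathcal H_0$, $y$ is standard Gaussian. The likelihood ratio for a random path in tree $i$ is
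$$\Lambda_i(\Phi,y)=\mathbb E_{\text{path in tree }i}\exp\big(\langle\nu,y\rangle-|\nu|^2/2\big),\qquad\nu=2\sqrt N\Phi u .$$

Over the choice of the $e_v$, the coordinates of $\nu$ are independent centered Gaussians of variance $\tau\le d_J/(8M)$. For two paths sharing exactly $j$ nonroot nodes, corresponding coordinates have covariance $\rho_j\le d_j/(8M)$, with $\rho_0=0$. Hence
$$\mathbb Ee^{\langle\nu,\nu'\rangle}=\big((1-\rho_j)^2-\tau^2\big)^{-M/2}\le e^{2M\rho_j+M\tau^2}.$$
Two independent paths in one tree share $j\ge1$ such nodes with probability at most $2^{-d_j}$. Averaging over $y$ and the $e_v$, we get $\mathbb E\Lambda_i=1$ and
$$\mathbb E\Lambda_i^2\le e^{M\tau^2}\Big(1+\sum_j2^{-d_j}e^{d_j/4}\Big)=1+o(1). \tag{14}$$

Define $\Psi(\Phi,y)=n^{-6}\sum_i(1-\Lambda_i(\Phi,y))_+$, and fix one matrix $\Phi_0$. By (14) and Markov's inequality, $\mathbb E_y\Psi(\Phi_0,y)=o(1)$ with probability $1-o(1)$ over the $e_v$.

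*All matrices.* For fixed $(\Phi,y)$, the function $\Psi$ averages $n^6$ independent variables in $[0,1]$. Their law does not depend on $\Phi$. Under (13), for $|y|\le2\sqrt M$, each $\ln\Lambda_i$ is $O(N)$-Lipschitz in $(\Phi,y)$. The same is then true of $\Psi$.

Take $N^{-2}$-nets of the matrices with orthonormal rows and of the ball $|y|\le2\sqrt M$. Their product has at most $\exp(n^5)$ points. Apply Hoeffding's inequality with deviation $n^{-1/4}$ at each point. With probability $1-o(1)$,
$$\sup_\Phi\ \sup_{|y|\le2\sqrt M}|\Psi(\Phi,y)-\Psi(\Phi_0,y)|=o(1). \tag{15}$$
Fix vectors $e_v$ for which (13), (15), and $\mathbb E_y\Psi(\Phi_0,y)=o(1)$ all hold.

*Adaptive schemes.* Fix the seed of an adaptive scheme and orthonormalize its measurements. Let $\Phi(y)$ be the matrix it uses when the scaled outcomes are $y$. Under $\mathcal H_0$, $y$ is still standard Gaussian. By the chain rule, the likelihood ratio is $n^{-6}\sum_i\Lambda_i(\Phi(y),y)$. Convexity bounds the total variation distance by
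$$\mathbb E_y\Psi(\Phi(y),y)\le\mathbb E_y\Psi(\Phi_0,y)+\Pr(|y|>2\sqrt M)+o(1)=o(1).$$
Thus $m_{\rm ad}(S,\kappa\epsilon)>M$. Taking $b=\lceil Cn\rceil$ completes the proof. □

## 5 Related Work

**Data streams.** Inner products were sketched by Alon, Gibbons, Matias, and Szegedy [15], as discussed in [3]. Alon and Klartag [16] and Jain [17] determined the worst-case cost of storing the approximate inner products of a point set. Those bounds depend on cardinality and dimension, whereas ours apply to each family separately.

Li, Nguyen, and Woodruff [18] converted algorithms that tolerate insertions and deletions into linear sketches, under conditions examined in [19]. For our problem, Theorem 4.2 starts from a summary that supports no updates at all. It produces $O(b\log^2b)$ real counters that can be updated and merged.

**Randomized approximation.** Estimating all of $S$ amounts to approximating a linear operator on a Hilbert space in an arbitrary norm. Upper and lower bounds through Gaussian widths are due to Mathé [9] and Heinrich [20]. When entropy numbers decay like $k^{-a}$ with $a>1/2$, the inequalities in [21, 22] convert them into width estimates, and so into matching rates up to logarithms. Theorem 4.2 uses the entropy at a single scale and needs no decay assumption.

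Random measurements match the entropy of a signal class when the *error* is Euclidean [23]. In our problem the signal class is Euclidean and the error norm is arbitrary. Lower bounds for specific sequence spaces appear in [24, 25]. The general comparison of adaptive and nonadaptive methods in [26] loses a factor of order $\sqrt m$ in the error on Hilbert balls, independently of $N$. Corollary 4.4 keeps the error within a constant, at a cost of $\log^3N$ in measurements.

**Convex geometry.** The closest predecessor of Theorem 3.3 is the geometric lemma of Milman and Szarek [4], restated as Proposition 5 of [5]. Let $K\subset RB$ be the convex hull of at most $2^k$ points, and suppose that $2^k$ unit balls cover it. They proved $w(K\cap B)\le C\sqrt k\log^3R$ for large $R$. Combined with duality and Pisier's $K$-convexity estimate [21], their lemma offers a route to a version of (1) with a larger power of the logarithm. We have not seen that consequence drawn.

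They conjectured that the factor $\log^3R$ can be removed [5, Conjecture 13]. Our results show that the correct factor is $\log R$.

**Corollary 5.1** *Under these hypotheses, with $k\ge1$,*
$$w(K\cap B)\le C\sqrt k\,\ln(2+R).$$
*There are examples with arbitrarily large $R$ for which $w(K\cap B)\ge c\sqrt k\ln R$.*

**Proof:** Apply Theorem 3.3 to $T=K-K$ with $\epsilon=2$ and $b=2k$. A translate of $K\cap B$ lies in $T\cap2B$, whose width is at most $2\sqrt{\dim V}+w(P_V^\perp T)$. This gives the upper bound.

For the lower bound, use the forest of Theorem 4.5 with orthonormal $e_v$. The summary constructed there required only (13). Let $K=\operatorname{conv}(\pm S)/(2\alpha\epsilon)$. By Lemma 2.1, it satisfies the hypotheses with $k=O(n)$ and $R=\sqrt n$.

In each tree, descend by always choosing the child that maximizes $\langle e_v,g\rangle$. The choice at depth $j$ is a maximum of $2^{d_j}$ fresh standard Gaussians. The resulting $s$ therefore has $\mathbb E\langle s,g\rangle\ge cJ$. The average of these vectors over the $n^6$ trees has the same expected correlation with $g$, and its norm is at most $n^{-3}\le2\alpha\epsilon$. Hence $w(K\cap B)\ge cJ\sqrt n$. □

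## 6 Conclusion

For every family of linear functionals, matched filters and a Gaussian projection come within a factor $O(\log^2b)$ of the best $b$-bit encoder, with a constant factor in accuracy. No linear measurement strategy has a smaller overhead in general. The comparison with coding that motivates compressed sensing therefore holds for estimation without any assumption of sparsity.

Several questions remain. Our choice of matched filters is existential, and efficient constructions for implicitly described families would be useful. We do not know whether the exponent 3 in Corollary 4.4 is optimal. Finally, the Euclidean ball cannot be replaced by an arbitrary signal class. On the $\ell_p$ ball with fixed $p>2$, estimating all coordinates to small fixed accuracy takes $O(\log N)$ bits but polynomially many nonadaptive measurements [25]. It would be interesting to identify the classes for which an analogue of (1) holds.
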